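# The Smallest Least Squares Loss of a Wrong Ordering in a Directed Acyclic Graph: A Cube-Root Law and a Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods for learning and testing a directed acyclic graph (DAG) order the variables by minimizing a sum of nonparametric residual variances. In an additive noise model with $d$ variables and i.i.d. errors of variance $\sigma^2$, every true ordering has loss $d\sigma^2$. We ask how small the loss of a wrong ordering can be. A classical inequality bounds it below by $dN$, where $N\le\sigma^2$ is the entropy power of the errors. We find the exact order of the gap: the smallest loss is $dN+\Theta(d^{1/3})$ over linear models, and $dN+\Theta(\log d)$ over all additive noise models. The result holds for strongly log-concave errors with bounded log-density curvature, provided that the variance of the log-density differs from its Gaussian value $1/2$. In the extremal nonlinear models, every minimizer of the loss places all but $O(\log d)$ nodes after one of their own descendants.

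**Key Words:** Additive noise model; Causal ordering; Entropy power; Nonparametric least squares; Varentropy.

## 1 Introduction

Inference for the edges of a DAG usually starts from an estimated ordering of its nodes. The test of Shi, Zhou and Li (2021), hereafter SZL, obtains this ordering from the neural least squares learner of Zheng et al. (2020). SZL justify this step through their condition (C5): every ordering that minimizes the population loss $\mathcal L(\pi)$, a sum of nonparametric residual variances, is a true ordering. Their example is a model with normal errors of equal variance. It is natural to keep the errors i.i.d., drop normality, and ask by how much a wrong ordering can beat the true one.

One line of work compares regression scores across orderings. For linear models with equal error variances, Loh and Bühlmann (2014) showed that *linear* least squares identifies the DAG, whatever the error law. Gao, Ding and Aragam (2020) showed that equal residual variances also identify a nonparametric DAG, by a sequential rule that does not minimize their sum. The closest work is that of Schultheiss and Bühlmann (2023). They showed that, in a linear model, the sum of the *logarithms* of the residual variances prefers any ordering with a nonlinear regression function to the true one, and they evaluated the gap in bivariate examples. These results do not give the worst case for a fixed error law.

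A second line of work bounds nonlinear prediction errors by entropy (Kanter, 1979; Shepp, Slepian and Wyner, 1980). Its argument gives $\mathcal L(\pi)\ge dN$, where $N$ is the entropy power of the errors. We are not aware of an earlier result on the order of the gap in this inequality for $d$ variables.

We determine that order. Under two conditions on the error law,

$$
\inf_{\text{linear models}}\min_\pi\mathcal L(\pi)=dN+\Theta(d^{1/3}),\qquad
\inf_{\text{all models}}\min_\pi\mathcal L(\pi)=dN+\Theta(\log d).
$$

In both statements the regression functions in $\mathcal L$ are unrestricted.

The upper bounds come from two constructions. The linear one mixes the errors by random rotations within a slowly varying window. It is related to the conditional central limit theorems of Reeves (2017), and it uses a Poincaré inequality to show that a score is nearly linear, as did Johnson and Barron (2004). The nonlinear one lets each node transmit the previous error. It borrows from feedback coding (Schalkwijk and Kailath, 1966; Shayevitz and Feder, 2011).

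The lower bounds share one obstruction. An ordering with loss near $dN$ has nearly normal residuals, and the log-likelihood of normal variables fluctuates at a different rate from that of the true errors. The information shared across the cuts of the ordering must absorb the difference. The use of this variance as an obstruction comes from the theory of finitary codes (Parry, 1979; Harvey and Peres, 2011). We show what it costs in squared error, and why linear models pay more.

Section 2 formulates the problem. Section 3 describes the two constructions, and Section 4 states the theorems. All proofs are in the Appendix.

## 2 Problem Formulation

We define the model and the loss, rewrite the loss in terms of entropy, and state the conditions on the errors.

### 2.1 DAG model and ordering loss

Consider the additive noise model

$$
X_j=f_j(X_{\mathrm{PA}_j})+\varepsilon_j,\qquad j=1,\dots,d, \tag{1}
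$$

where $\mathrm{PA}_j$ is the parent set of node $j$ in a DAG, each $f_j$ is measurable, and each $X_j$ has finite variance. The model is *linear* if every $f_j$ is linear. The errors are i.i.d. copies of a variable $\varepsilon$ with density $e^{-V}$, mean zero, variance $\sigma^2$, and finite entropy $h=\mathbb EV(\varepsilon)$. Their entropy power is

$$
N=e^{2h}/(2\pi e).
$$

We have $N\le\sigma^2$, with equality only for normal errors. We also write $h(\cdot)$ for the differential entropy of a random vector. Throughout, $c$ and $C$, with or without subscripts, are positive constants that depend only on the error law. Unsubscripted constants may change from line to line.

For an ordering $\pi$, put $S_k=\{\pi_1,\dots,\pi_k\}$. The loss of SZL is

$$
\mathcal L(\pi)=\sum_{k=1}^dv_k,\qquad v_k=\mathbb E\operatorname{Var}(X_{\pi_k}\mid X_{S_{k-1}}).
$$

A true ordering lists parents before children, and has loss $d\sigma^2$. The first observation is that, among i.i.d. errors, only normal ones can guarantee (C5).

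**Proposition 1.** *Suppose $\varepsilon$ is not normal. In the model $X_1=\varepsilon_1$, $X_2=\delta X_1+\varepsilon_2$, we have $\mathcal L(2,1)<\mathcal L(1,2)$ for all sufficiently small $\delta\ne0$.*

### 2.2 Worst-case loss and entropy characterization

Let $L_d^{\mathrm{all}}$ be the infimum of $\min_\pi\mathcal L(\pi)$ over all models (1) with the given error law. Let $L_d^{\mathrm{lin}}$ be the infimum over linear models.

Requiring continuous $f_j$, as SZL do, does not change $L_d^{\mathrm{all}}$. Indeed, with the nodes in a true order, (1) is equivalent to $X_j=\varepsilon_j+\varphi_j(\varepsilon_1,\dots,\varepsilon_{j-1})$. Bounded continuous $\varphi_j$ are dense in $L^2$ and give continuous $f_j$. Each $v_k$ is an infimum over Lipschitz predictors, so it is upper semicontinuous under $L^2$ convergence.

For a set of nodes $S$, let $p_S$ be the density of $X_S$, and define

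$$
i_S=-\log p_S(X_S)-\sum_{j\in S}V(\varepsilon_j),\qquad I_S=\mathbb Ei_S=h(X_S)-|S|h.
$$

Then $I_S$ is the mutual information between $X_S$ and the errors outside $S$. We call it the *cut information*. Given $\pi$, write $i_k=i_{S_k}$, $I_k=I_{S_k}$ and $\Delta_k=I_k-I_{k-1}$.

Let $\mu_k=\mathbb E(X_{\pi_k}\mid X_{S_{k-1}})$. Let $\kappa_k\ge0$ be the expected Kullback–Leibler divergence of the conditional law of $X_{\pi_k}$, given $X_{S_{k-1}}$, from $\mathrm{Normal}(\mu_k,N)$. Finally, set

$$
\Gamma=\mathcal L(\pi)/N-d,\qquad \psi(x)=x-1-\log x.
$$

**Proposition 2.** *For every model (1) and every ordering, $I_0=I_d=0$, $0\le I_k<\infty$ and $\mathbb E|i_k|\le I_k+2$. Moreover,*

$$
\Gamma=2\sum_k\kappa_k,\qquad \Gamma\ge2\sum_k(\Delta_k)_+^2,\qquad \Gamma\ge\sum_k\psi(v_k/N)\ge\psi(\sigma^2/N). \tag{2}
$$

Thus a loss near $dN$ requires both nearly normal conditional laws and slowly growing cut information.

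### 2.3 Error distribution

We use two conditions.

(E1) $V$ is twice continuously differentiable on $\mathbb R$, and $0<\alpha\le V''\le\beta<\infty$.

(E2) The varentropy $\operatorname{Var}V(\varepsilon)$ is finite and differs from $1/2$.

Condition (E1) is a regularity condition that survives orthogonal projection. Condition (E2) is a form of non-normality, since every normal law has varentropy $1/2$. The uniform law has varentropy $0$, and the Laplace and exponential laws have varentropy $1$.

**Example 1 (smoothed uniform errors).** Let $\varepsilon=U+sZ$, where $U$ is uniform on $[-1,1]$ and $Z$ is an independent standard normal variable. Then $V''(x)=s^{-2}-s^{-4}\operatorname{Var}(U\mid\varepsilon=x)$. This truncated normal variance is continuous in $x$, is below $s^2$, and vanishes as $|x|\to\infty$. Hence (E1) holds. As $s\to0$, the varentropy tends to $0$, so (E2) holds for small $s$, and $N/\sigma^2\to6/(\pi e)\approx0.70$.

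## 3 Construction of the Models

Assume (E1). In both constructions, the small loss is attained by reversing the true order.

### 3.1 The linear model

Let $n=d-1$, and label the errors $\varepsilon_0,\dots,\varepsilon_n$. Put $b_0=0$ and, for $1\le t\le n$,

$$
b_t=\min(t,n+1-t)^{2/3},\qquad m_t=\lceil b_t\rceil,\qquad r_t=t+m_t-1.
$$

For $1\le t<n$ we have $|b_{t+1}-b_t|\le2/3$. Hence $r_t$ is nondecreasing, and $t\le r_t\le n$.

**Step 1 (mix).** For $t=1,\dots,n$, let $\mathcal K_t$ be the space of vectors in $\mathbb R^n$ that are supported on the first $r_t$ coordinates and orthogonal to $\theta_1,\dots,\theta_{t-1}$. Its dimension is $m_t$. Draw $\theta_t$ uniformly from its unit sphere. The proof fixes one favorable draw of these vectors.

**Step 2 (triangularize).** Let $a_t$ be the vector that is supported on the first $t$ coordinates, is orthogonal to $\theta_1,\dots,\theta_{t-1}$, and has $t$th coordinate $1$. Set $W_t=\sum_{j=1}^ta_{tj}\varepsilon_j$.

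**Step 3 (equalize).** Put $\widetilde I_t=h(W_{>t})-(n-t)h$ and $G_t=\exp(\lambda b_t-\widetilde I_t)$, for a large constant $\lambda$. Define

$$
X_0=\varepsilon_0,\qquad X_t=(G_t/G_{t-1})X_{t-1}+W_t. \tag{3}
$$

Each $X_t$ equals $\varepsilon_t$ plus a linear combination of earlier errors, so (3) is a linear model. Step 1 makes the backward residuals nearly normal. Step 3 makes their variances nearly equal.

### 3.2 The nonlinear model

Let $T$ be the increasing map with $T(\varepsilon)\sim\mathrm{Normal}(0,N)$, and let

$$
\xi=\log T'=-V+T^2/(2N)+\tfrac12\log(2\pi N).
$$

Then $\mathbb E\xi(\varepsilon)=0$. By fact (F4) of the Appendix, $\sqrt{\alpha N}\le T'\le\sqrt{\beta N}$. Hence $|\xi|\le K-1$ for a constant $K$, and $|\xi'(x)|\le C(1+|x|)$.

The idea is to take $X_{t+1}=\varepsilon_{t+1}+T(\varepsilon_t)$. A backward predictor that knows $\varepsilon_{t+1}$ has mean squared error $N$, and on seeing $X_{t+1}$ it learns $\varepsilon_t$. However, its estimation error is multiplied by about $e^{-\xi(\varepsilon_t)}$ at each step. The logarithm of this error is a centered random walk, which we must steer.

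Given $d$, let $n=d-1-\lceil C_*\log d\rceil$, for a large constant $C_*$.

**Step 1 (discretize).** Set $\bar\xi(x)=n^{-1}\lfloor n\,\xi(n^{-2}\lfloor n^2x\rfloor)\rfloor$. Then $|\bar\xi|\le K$ and $|\bar\xi(x)-\xi(x)|\le n^{-1}+C(1+|x|)n^{-2}$. In particular, $|\mathbb E\bar\xi(\varepsilon)|\le C/n$.

**Step 2 (steer).** Fix an integer $R\ge48(K+1)$. Put $q_t=n-t+R$ and

$$
g_t(z)=\frac{R^2}{4z}-\frac{2z}{q_t},\qquad z\ge R.
$$

Let $\omega_1,\dots,\omega_n$ be i.i.d. uniform on $[0,1)$ and independent of the errors. The proof again fixes one draw. Starting from $x_0=2R$, define, for $1\le t\le n$,

$$
z_t=x_{t-1}-\bar\xi(\varepsilon_t),\qquad u_t=n^{-1}\lfloor ng_t(z_t)+\omega_t\rfloor,\qquad x_t=z_t+u_t. \tag{4}
$$

**Step 3 (transmit the errors).** Set

$$
X_1=\varepsilon_1,\qquad X_{t+1}=\varepsilon_{t+1}+e^{-u_t}T(\varepsilon_t),\quad 1\le t\le n. \tag{5}
$$

**Step 4 (transmit a summary).** Let $\zeta\in[0,1]$ be a function of $\varepsilon_1,\dots,\varepsilon_{n+1}$ that encodes what is needed to run (4) backward. It is specified in Section A.4. Set

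$$
X_{n+2}=\varepsilon_{n+2}+\zeta,\qquad X_j=\varepsilon_j+2\varepsilon_{j-1},\quad n+3\le j\le d. \tag{6}
$$

## 4 Second-Order Theory

Each construction is optimal in order within its class. We begin with linear models.

**Theorem 1 (Linear models).** *For all $d\ge2$:*

*(a) under (E1), $L_d^{\mathrm{lin}}\le dN+Cd^{1/3}$;*

*(b) under (E1) and (E2), $L_d^{\mathrm{lin}}\ge dN+cd^{1/3}$.*

The exponent balances two costs. Raising the cut information to a level $w$ costs at least order $w^2/d$. In a linear model, $i_k$ then fluctuates by at most order $\sqrt w$. This can hide the mismatch in (E2) for only about $w$ steps, which costs order $d/w$ in total. The two costs agree at $w=d^{2/3}$.

We next allow arbitrary structural functions.

**Theorem 2 (General models).** *For all $d\ge2$:*

*(a) under (E1), $L_d^{\mathrm{all}}\le dN+C\log d$;*

*(b) under (E2), $L_d^{\mathrm{all}}\ge dN+c\log d$.*

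In a nonlinear model, $i_k$ can fluctuate as much as its mean. Cut information of order $\sqrt k$ then suffices after $k$ steps, and each dyadic scale has a constant cost. Part (b) needs no smoothness, so it covers uniform, Laplace and exponential errors.

The theorems also describe the minimizing orderings, and the distance to the Gaussian models for which SZL state (C5).

**Corollary 1.** *Suppose (E1) and (E2) hold.*

*(a) There is a linear model in which every minimizer of $\mathcal L$ places all but $Cd^{1/3}$ nodes after one of their own descendants. There is a model (1) in which this holds with $C\log d$ exceptions.*

*(b) Let $Q$ range over all additive noise models with i.i.d. normal errors of any variance. The infimum of $\mathrm{KL}(P\|Q)$ is of exact order $d^{1/3}$ when $P$ ranges over linear models with the given error law. It is of exact order $\log d$ when $P$ ranges over all models (1).*

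For comparison, the best $Q$ that follows a true ordering of $P$ is at divergence $(d/2)\log(\sigma^2/N)$. Part (a) matters for testing, because the procedure of SZL cannot detect an edge whose endpoints are reversed in the fitted orderings. In the linear case, the failure comes from the flexibility of the learner: linear regression would recover the graph (Loh and Bühlmann, 2014).

These are worst-case statements about the population loss. The extremal graphs are not sparse, and we make no claim that a given training algorithm finds their backward predictors. We have not determined the leading constants, or the order of the gap for non-normal errors with varentropy exactly $1/2$.

## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

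Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 547–563.

Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361, 1471–1482.

Gao, M., Ding, Y. and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. arXiv:2006.11970.

Harvey, N. and Peres, Y. (2011). An invariant of finitary codes with finite expected square root coding length. *Ergodic Theory Dynam. Systems* 31, 77–90.

Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129, 391–409.

Kanter, M. (1979). Lower bounds for nonlinear prediction error in moving average processes. *Ann. Probab.* 7, 128–138.

Loh, P.-L. and Bühlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.* 15, 3065–3105.

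Parry, W. (1979). Finitary isomorphisms with finite expected code lengths. *Bull. London Math. Soc.* 11, 170–176.

Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory* 12, 172–182.

Schultheiss, C. and Bühlmann, P. (2023). On the pitfalls of Gaussian likelihood scoring for causal discovery. arXiv:2210.11104.

Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* 57, 1186–1222.

Shepp, L. A., Slepian, D. and Wyner, A. D. (1980). On prediction of moving-average processes. *Bell System Tech. J.* 59, 367–415.

Shi, C., Zhou, Y. and Li, L. (2021). Testing directed acyclic graph via structural, supervised and generative adversarial learning. arXiv:2106.01474.

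Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

Zamir, R. and Feder, M. (1993). A generalization of the entropy power inequality with applications. *IEEE Trans. Inform. Theory* 39, 1723–1728.

Zheng, X., Dan, C., Aragam, B., Ravikumar, P. and Xing, E. P. (2020). Learning sparse nonparametric DAGs. *Proceedings of AISTATS*.

## Appendix A. Proofs

We prove the propositions, the theorems and the corollary in turn. Three auxiliary lemmas follow in Section A.6. Since $L_d^{\mathrm{all}}\le L_d^{\mathrm{lin}}\le d\sigma^2$, the upper bounds need only be proved for large $d$.

Let $\mathcal C$ be the class of densities $e^{-F}$ on Euclidean spaces with $F\in C^2$ and $\alpha I\preceq\nabla^2F\preceq\beta I$. We use four known facts.

**(F1)** (Brascamp and Lieb, 1976.) If $Z$ has a density in $\mathcal C$, then $\operatorname{Var}f(Z)\le\alpha^{-1}\mathbb E|\nabla f(Z)|^2$. Every orthogonal projection of $Z$ also has a density in $\mathcal C$. The upper bound on its Hessian follows by differentiating under the integral.

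**(F2)** (Stam, 1959.) For a density on $\mathbb R$, the product of the entropy power and the Fisher information is at least $1$.

**(F3)** (Zamir and Feder, 1993.) If $\boldsymbol\varepsilon$ has i.i.d. entries of entropy $h$ and $M$ has full row rank $k$, then $h(M\boldsymbol\varepsilon)\ge kh+\frac12\log\det(MM^\top)$.

**(F4)** (Caffarelli, 2000; in this form, Chewi and Pooladian, 2023.) If $V_1''\le\beta_1$ and $V_2''\ge\alpha_2>0$ on $\mathbb R$, the increasing map that carries the density $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{\beta_1/\alpha_2}$-Lipschitz.

### A.1 Proof of Proposition 1

If $\mathbb E\varphi'(\varepsilon)=\sigma^{-2}\mathbb E\{\varepsilon\varphi(\varepsilon)\}$ held for all sines and cosines $\varphi$, the characteristic function of $\varepsilon$ would be normal. Choose $\varphi$ for which it fails, and let $g(x)=x/\sigma^2+t\varphi(x)$. For small $t$ of the appropriate sign,

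$$
A:=2\mathbb Eg'(\varepsilon)-\mathbb Eg(\varepsilon)^2>\sigma^{-2}.
$$

Predict $X_1$ by $\delta\sigma^2g(X_2)$. Since $g'$ is bounded and continuous, the mean squared error is $\sigma^2-\delta^2\sigma^4A+o(\delta^2)$. Adding $\operatorname{Var}X_2$ gives $\mathcal L(2,1)\le2\sigma^2+\delta^2\sigma^2(1-\sigma^2A)+o(\delta^2)$. $\square$

### A.2 Proof of Proposition 2

Given $\varepsilon_{S^c}$, each $X_j$ with $j\in S$ equals $\varepsilon_j$ plus a function of the coordinates of $X_S$ that precede it in a true order. The conditional density of $X_S$, evaluated at the data, is therefore $\prod_{j\in S}e^{-V(\varepsilon_j)}$. It follows that $\mathbb Ee^{-i_S}\le1$ and $i_d=0$. Hence $I_S\ge0$ and $\mathbb E(i_S)_-\le1$, so $\mathbb E|i_S|\le I_S+2$. Finite variances give $I_S<\infty$.

We have $h(X_{\pi_k}\mid X_{S_{k-1}})=h+\Delta_k$ and $h=\frac12\log(2\pi N)+\frac12$. Thus

$$
\kappa_k=\tfrac12(v_k/N-1)-\Delta_k.
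$$

Since $\sum_k\Delta_k=0$, the identity in (2) follows.

The normal law maximizes entropy for a given variance, so $v_k\ge Ne^{2\Delta_k}$. Therefore

$$
\Gamma\ge\sum_k(e^{2\Delta_k}-1-2\Delta_k)\ge2\sum_k(\Delta_k)_+^2.
$$

The same inequality gives $\sum_k\log(v_k/N)\ge0$, and so $\Gamma\ge\sum_k\psi(v_k/N)$. Finally, $v_1\ge\sigma^2$, and $\psi$ is nonnegative and increasing on $[1,\infty)$. $\square$

### A.3 Proof of Theorem 1

Steps 1 to 3 prove (a): we bound the minors of the random rotation, compute the backward errors of $W$, and evaluate the loss of (3). Step 4 proves (b).

**Step 1.** Let $D_t=\det(\theta_{ij})_{i,j\le t}$, so that $D_0=|D_n|=1$. We show that

$$
\mathbb E|D_t|^{-1/2}\le e^{C_1b_t},\qquad 1\le t<n. \tag{7}
$$

Let $\mathbf e_j$ be the coordinate vectors, and let $\Pi_i$ project onto $\{\theta_1,\dots,\theta_{i-1}\}^\perp$. Let $\Omega_i$ be the Gram determinant of the vectors $\Pi_i\mathbf e_j$, $j>t$. Then $\Omega_1=1$. Complementary minors of an orthogonal matrix agree in absolute value, so $\Omega_{t+1}=D_t^2$. The ratio $\Omega_{i+1}/\Omega_i$ is the squared distance from $\theta_i$ to the span of these vectors.

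If $r_i\le t$, the ratio is $1$. Suppose that $i\le t<r_i$. The vectors with $j>r_i$ are orthogonal to $\mathcal K_i$. Those with $t<j\le r_i$ span a subspace of $\mathcal K_i$ of codimension $l=t-i+1$. Given $\theta_1,\dots,\theta_{i-1}$, the ratio thus has the $\mathrm{Beta}(l/2,(m_i-l)/2)$ law, and is almost surely positive. Its moment of order $-1/4$ equals

$$
\mathbb E(\chi_l^2)^{-1/4}\big/\mathbb E(\chi_{m_i}^2)^{-1/4}\le C(m_i/l)^{1/4}.
$$

For such $i$ we have $t-i<b_i$. Hence $b_t\ge b_i/3$, and $l\le m_i\le M:=6b_t$. The values of $l$ that occur form a set $\{1,\dots,l^*\}$ with $l^*\le M$. Since $M^{l^*}/l^*!\le e^M$, multiplying the conditional bounds proves (7).

By Markov's inequality and a union bound, there is $C_2$ such that, with probability greater than $1/2$,

$$
|D_t|^{-1}\le e^{C_2b_t}\quad\text{for all }0\le t\le n. \tag{8}
$$

**Step 2.** Let $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ and $Y_t=\langle\theta_t,\boldsymbol\varepsilon\rangle$. For fixed $\theta_1,\dots,\theta_n$, define $\gamma_t\ge0$ by

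$$
\mathbb E\operatorname{Var}(Y_t\mid Y_{>t})=(1+\gamma_t)\,e^{2h(Y_t\mid Y_{>t})}/(2\pi e). \tag{9}
$$

Knowing $Y_{>t}$ is the same as knowing $\varepsilon_{>r_t}$ and the projection of $\boldsymbol\varepsilon$ on $\mathcal K_t\cap\theta_t^\perp$. The projection of $\boldsymbol\varepsilon$ on $\mathcal K_t$ is independent of $\varepsilon_{>r_t}$, and has a density in $\mathcal C$ by (F1). By Lemma 3, the average of $\gamma_t$ over the random directions is at most $C/m_t$. Since $\sum_t1/m_t\le Cn^{1/3}$, we can fix directions that satisfy both (8) and

$$
\sum_t\gamma_t\le Cn^{1/3}. \tag{10}
$$

The first $t$ coordinates of $a_t$ are the cofactors of the last row of $(\theta_{ij})_{i,j\le t}$, divided by $D_{t-1}$. Hence $\langle a_t,\theta_t\rangle=D_t/D_{t-1}$, and $|a_t|\le|D_{t-1}|^{-1}$ by the Cauchy–Binet formula. So $W_t$ equals $(D_t/D_{t-1})Y_t$ plus a linear combination of $Y_{>t}$. Equation (9) therefore also holds for $W$, that is,

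$$
\mathbb E\operatorname{Var}(W_t\mid W_{>t})=N(1+\gamma_t)\,e^{2(\widetilde I_{t-1}-\widetilde I_t)}. \tag{11}
$$

Here $\widetilde I_0=\widetilde I_n=0$. Moreover, $h(W_{>t})=h(Y_{>t})-\log|D_t|$, and the above description of $Y_{>t}$ gives

$$
h(Y_{>t})\le(n-r_t)h+\tfrac12(m_t-1)\log(2\pi e\sigma^2).
$$

Together with (8), this yields $\widetilde I_t\le C_3b_t$.

**Step 3.** Take $\lambda=2C_2+C_3+1$, and use the ordering $n,n-1,\dots,0$. By (3), $X_{t-1}=(G_{t-1}/G_t)(X_t-W_t)$, and $W_{>t}$ is a function of $X_{\ge t}$. So (11) gives

$$
\mathbb E\operatorname{Var}(X_{t-1}\mid X_{\ge t})\le N(1+\gamma_t)\,e^{-2\lambda(b_t-b_{t-1})}.
$$

The increments $b_t-b_{t-1}$ are bounded and sum to $1$, and their squares sum to at most $Cn^{1/3}$. By a second-order expansion and (10), the displayed bounds sum to at most $nN+Cn^{1/3}$.

It remains to bound the variance of the first variable,

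$$
X_n=e^\lambda\Big(\varepsilon_0+\sum_{t=1}^nW_t/G_t\Big).
$$

Since $b_{t-1}\le2b_t$, the standard deviation of $W_t/G_t$ is at most $\sigma\exp(C_2b_{t-1}+C_3b_t-\lambda b_t)\le\sigma e^{-b_t}$. These terms have a bounded sum, so $\operatorname{Var}X_n\le C$. This proves (a).

**Step 4.** Consider any linear model and any ordering. By (E2) the errors are not normal, so (2) gives $\Gamma\ge\psi(\sigma^2/N)>0$. It also gives

$$
I_k\le\sum_j(\Delta_j)_+\le\sqrt{d\Gamma}.
$$

By Lemma 2, $\mathbb E|i_k-I_k|\le C(d\Gamma)^{1/4}$ for all $k$.

Let $\ell=\lceil C_4\sqrt{d\Gamma}\rceil$. For large $C_4$, we have $\ell_0\le\ell\le2C_4\sqrt{d\Gamma}$, and the second alternative of Lemma 1 fails on every window of length $\ell$. Summing the first alternative over disjoint windows gives $\Gamma\ge2c_0\lfloor d/\ell\rfloor$.

If $\ell\le d$, it follows that $\Gamma\ge c\sqrt{d/\Gamma}$, and so $\Gamma\ge cd^{1/3}$. If $\ell>d$, then $\Gamma\ge cd$. This proves (b). $\square$

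### A.4 Proof of Theorem 2

Steps 1 to 4 prove (a): we control the walk (4), bound the cost of steering it, define the summary $\zeta$, and build the predictor. In these steps, expectations are over both the errors and $\omega$. Step 5 proves (b).

**Step 1.** We have $|g_t'(z)|=R^2/(4z^2)+2/q_t\le1/2$, and $|u_t-g_t(z_t)|\le1/n$. We first show that, on every path,

$$
2R\le x_t\le Rq_t. \tag{12}
$$

This holds at $t=0$. Suppose it holds at $t-1$. Since $z+g_t(z)$ is increasing,

$$
x_t\ge2R-K+g_t(2R-K)-1\ge2R-K+R/8-5\ge2R.
$$

Also $x_t\le(1-2/q_t)x_{t-1}+R\le Rq_t$, because $q_{t-1}=q_t+1$. This proves (12). In particular, $x_n\le R^2$, $x_t\le Cn$ and $|u_t|\le C$.

Write $x=x_{t-1}$ and $y=x_t-x$, and let $\mathbb E'$ denote expectation given steps $1,\dots,t-1$. Since $|z_t-x|\le x/96$,

$$
\mathbb E'y\ge\frac{R^2}{5x}-\frac{3x}{q_t}-\frac Cn,\qquad |y|\le\frac R6+\frac{3x}{q_t}\le\frac x2.
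$$

The inequality $x/x_t\le1-y/x+2y^2/x^2$ now gives

$$
\mathbb E'(x/x_t)\le1-\Big(\frac15-\frac19\Big)\frac{R^2}{x^2}+\frac C{q_t}\le\exp(-x^{-2}+C/q_t).
$$

Hence $x_t^{-1}\exp\{\sum_{s\le t}(x_{s-1}^{-2}-C/q_s)\}$ is a supermartingale. Since $x_n\le R^2$,

$$
\mathbb E\exp\Big(\sum_{t=1}^nx_{t-1}^{-2}\Big)\le n^C. \tag{13}
$$

Next, square the bound $x_t\le(1-1/q_t)z_t+R^2/(4z_t)+1/n$. Using $x_{t-1}\le Cn$ and $|\mathbb E\bar\xi(\varepsilon)|\le C/n$, we get

$$
\mathbb Ex_t^2\le(1-1/q_t)^2\,\mathbb Ex_{t-1}^2+C.
$$

After division by $(q_t-1)^2$, this recursion telescopes, and yields $\mathbb Ex_t^2\le Cq_t$. Together with (13) and Jensen's inequality, it follows that

$$
\mathbb E\sum_{t=1}^n\big(x_{t-1}^{-2}+x_{t-1}^2/q_t^2+1/q_t\big)\le C\log n. \tag{14}
$$

**Step 2.** Let $\rho_t=C_5(x_{t-1}^{-2}+1/q_t)$, with $C_5$ large. Then

$$
|u_t-g_t(x_{t-1})|\le\rho_t,\qquad u_t^2\le C(x_{t-1}^{-2}+x_{t-1}^2/q_t^2).
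$$

Since $u_t$ is bounded, $e^{-2u_t}\le1-2u_t+Cu_t^2$. Since $\varepsilon_t$ is independent of $x_{t-1}$,

$$
\mathbb E\{u_tT(\varepsilon_t)^2\}\ge N\mathbb Eu_t-2N\mathbb E\rho_t.
$$

Finally, $\mathbb E\sum_tu_t=\mathbb Ex_n-x_0+n\mathbb E\bar\xi(\varepsilon)\ge-C$. By (14),

$$
\sum_{t=1}^n\mathbb E\{e^{-2u_t}T(\varepsilon_t)^2\}\le nN+C\log n. \tag{15}
$$

**Step 3.** All $x_t$ and $z_t$ lie in $n^{-1}\mathbb Z$. On the lattice points $z\ge R$, the map that sends $z_t$ to $x_t$ is

$$
\Phi_t(z)=n^{-1}\lfloor n\{z+g_t(z)\}+\omega_t\rfloor.
$$

Since $z+g_t(z)$ has slope at least $1/2$, the map $\Phi_t$ is nondecreasing and at most two-to-one. Call step $t$ *ambiguous* if $x_t$ has two preimages.

Neighboring points $z,z'$ have the same image with probability $n|g_t(z)-g_t(z')|$ over $\omega_t$. So step $t$ is ambiguous with conditional probability at most $\rho_t$. The number $B$ of ambiguous steps therefore satisfies $\mathbb E\exp(B-2\sum_t\rho_t)\le1$. By (13) and Markov's inequality, $\mathbb P(B>C_6\log n)\le2n^{-7}$ for a suitable $C_6$.

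The summary consists of three items:

- the value $x_n$;
- one bit for each ambiguous step, in decreasing order of $t$, that selects the correct preimage;
- the value $\widehat\varepsilon_{n+1}$ of $\varepsilon_{n+1}$ rounded to $n^{-11}\mathbb Z$.

When $B\le C_6\log n$ and $|\varepsilon_{n+1}|\le\log n$, the summary has at most $n^{C_7}$ possible values. Label them by points $\zeta\in[0,1]$ that are at least $n^{-C_7}$ apart. Otherwise, set $\zeta=0$.

Let $\mathcal A$ be the event that $B\le C_6\log n$, that $\max_{j\le d}|\varepsilon_j|\le\log n$, and that $\varepsilon_1,\dots,\varepsilon_n$ all lie farther than $n^{-10}$ from $n^{-2}\mathbb Z$. Under (E1) the error density is bounded and has sub-Gaussian tails, so $\mathbb P(\mathcal A^c)\le Cn^{-6}$.

With $m=d-n-1$, equation (6) gives

$$
\sum_{i=0}^{m-1}(-2)^{-i}X_{n+2+i}=\zeta+(-2)^{-(m-1)}\varepsilon_d.
$$

The constant $C_7$ does not depend on $C_*$. For large $C_*$, rounding this sum to the nearest label therefore recovers the summary on $\mathcal A$.

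**Step 4.** Use the ordering $d,d-1,\dots,1$, and first decode the summary from $X_d,\dots,X_{n+2}$. Then, for $t=n,\dots,1$, predict $X_{t+1}$ by $\widehat\varepsilon_{t+1}$. After seeing $X_{t+1}$, recover $z_t$ from $x_t$, reading one bit if needed, and compute

$$
u_t=x_t-z_t,\qquad \widehat\varepsilon_t=T^{-1}\{e^{u_t}(X_{t+1}-\widehat\varepsilon_{t+1})\},\qquad x_{t-1}=z_t+\bar\xi(\widehat\varepsilon_t).
$$

We claim that, on $\mathcal A$, this recovers every $x_{t-1}$ correctly, and that

$$
|\widehat\varepsilon_t-\varepsilon_t|\le n^{-11}\exp\{x_n-x_{t-1}+2(n+1-t)/n\}\le e^{R^2+2}n^{-11}. \tag{16}
$$

The claim holds at $t=n+1$. Suppose it holds at $t+1$. Then $u_t$ is recovered correctly, and (5) gives

$$
T(\widehat\varepsilon_t)-T(\varepsilon_t)=e^{u_t}(\varepsilon_{t+1}-\widehat\varepsilon_{t+1}).
$$

Since $u_t$ and $1/T'$ are bounded, $|\widehat\varepsilon_t-\varepsilon_t|<n^{-10}$ for large $n$. The two points thus lie in the same cell of $n^{-2}\mathbb Z$, so $x_{t-1}$ is correct. On that cell, $\xi\ge\bar\xi(\varepsilon_t)-2/n$. By the mean value theorem, the estimation error is multiplied by at most

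$$
\exp\{u_t-\bar\xi(\varepsilon_t)+2/n\}=\exp(x_t-x_{t-1}+2/n).
$$

This proves (16).

Truncate all predictions to $[-n,n]$, and predict $0$ whenever the procedure is undefined. On $\mathcal A$, the prediction error for $X_{t+1}$ is $e^{-u_t}T(\varepsilon_t)+O(n^{-10})$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes at most $Cn^2\,\mathbb P(\mathcal A^c)^{1/2}\le C/n$ to each mean squared error. The remaining $m+1$ nodes have bounded variances.

By (15), the total mean squared error is at most $dN+C\log d$ on average over $\omega$. Some fixed $\omega$ attains this bound, which proves (a).

**Step 5.** Now assume only (E2), and consider any model and any ordering. For $2^i\le d$, let $w_i^2=\sum_{2^{i-1}<k\le2^i}(\Delta_k)_+^2$. The Cauchy–Schwarz inequality gives $I_{2^j}\le\sum_{i=0}^j2^{i/2}w_i$. By Young's convolution inequality and (2),

$$
\sum_{j:\,2^j\le d}2^{-j}I_{2^j}^2\le(1-2^{-1/2})^{-2}\sum_iw_i^2\le6\Gamma. \tag{17}
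$$

Choose $j_0$ with $2^{j_0}\ge\ell_0$ and $c_02^{j_0/2}\ge8$. Apply Lemma 1 with $a=2^j$ and $b=2a\le d$, where $j\ge j_0$. Since $\mathbb E|i_k-I_k|\le2I_k+2$, its second alternative implies $I_a+I_b\ge c_0\sqrt a/4$. Under either alternative,

$$
\sum_{a<k\le b}\kappa_k+I_a^2/a+I_b^2/b\ge c.
$$

Summing over $j$ and using (2) and (17) gives $13\Gamma\ge c(\lfloor\log_2d\rfloor-j_0)$. The bound $\Gamma\ge\psi(\sigma^2/N)>0$ covers small $d$. This proves (b). $\square$

### A.5 Proof of Corollary 1

If no descendant of $\pi_k$ precedes it, then $\varepsilon_{\pi_k}$ is independent of its predecessors and parents jointly, so $v_k\ge\sigma^2$. By (2), there are at most $\Gamma/\psi(\sigma^2/N)$ such nodes. Applying this to a minimizer in each model of Section 3 proves (a).

Suppose $Q$ follows the ordering $\pi$ and has error variance $s^2$. Minimizing $\mathrm{KL}(P\|Q)$ over its structural functions gives

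$$
-dh+\tfrac d2\log(2\pi s^2)+\mathcal L(\pi)/(2s^2).
$$

The minimum over $s^2$ is $\frac d2\log(1+\Gamma/d)$. Part (b) now follows from Theorems 1 and 2. $\square$

### A.6 Auxiliary lemmas

The first lemma shows that a window of the ordering can be nearly Gaussian only if the information at its ends fluctuates.

**Lemma 1.** *Under (E2), there are $c_0>0$ and $\ell_0$, depending only on the error law, with the following property. For every model, every ordering, and all $0\le a<b\le d$ with $b-a\ge\ell_0$,*

$$
\sum_{a<k\le b}\kappa_k\ge c_0\qquad\text{or}\qquad\mathbb E|i_a-I_a|+\mathbb E|i_b-I_b|\ge c_0\sqrt{b-a}.
$$

*Proof.* Otherwise, there is a sequence of models and windows with $\ell=b-a\to\infty$, with $\sum_{a<k\le b}\kappa_k\to0$, and with $i_b-i_a=I_b-I_a+o_p(\sqrt\ell)$.

Let $P$ be the law of $X_{S_b}$. Let $Q$ have the same marginal on $S_a$, and conditional laws $\mathrm{Normal}(\mu_k,N)$ for $a<k\le b$. Then $\mathrm{KL}(P\|Q)=\sum_{a<k\le b}\kappa_k\to0$. By the definition of $i_k$, the log-likelihood ratio is

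$$
\Lambda=\frac12\sum_{a<k\le b}\Big\{\frac{(X_{\pi_k}-\mu_k)^2}N-1\Big\}-\sum_{a<k\le b}\{V(\varepsilon_{\pi_k})-h\}-(i_b-i_a).
$$

Since $\mathbb E_Pe^{-\Lambda}\le1$, we have $\mathbb E_P|\Lambda|\le\mathrm{KL}(P\|Q)+2$.

Divide by $\sqrt\ell$. The first term converges in law to $\mathrm{Normal}(0,1/2)$ under $Q$, and hence under $P$ by Pinsker's inequality. The second sum converges to $\mathrm{Normal}(0,\operatorname{Var}V(\varepsilon))$. The two differ by a nonrandom shift plus $o_p(1)$, so their limiting characteristic functions have the same modulus. This contradicts (E2). $\square$

The second lemma is the only place where the lower bound uses linearity.

**Lemma 2.** *Under (E1), every linear model satisfies $\operatorname{Var}(i_S)\le CI_S$ for all $S$.*

*Proof.* Write $X=A\boldsymbol\varepsilon$, where $A$ is unit triangular in a true order. Then $\det A_{SS}=1$. Let $Y=A_{SS}^{-1}X_S=M\boldsymbol\varepsilon$, where $M=[I,\,M']$ with the columns in $S$ listed first. If $Y$ has density $e^{-F}$, then

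$$
i_S=F(M\boldsymbol\varepsilon)-\sum_{j\in S}V(\varepsilon_j).
$$

Let $\Pi$ project onto the row space of $M$, and let $s_l$ be the singular values of $M'$. Since $\operatorname{tr}\Pi=|S|$,

$$
\tau:=\sum_{j\notin S}\Pi_{jj}=\sum_{j\in S}(1-\Pi_{jj})=\sum_l\frac{s_l^2}{1+s_l^2}\le\log\det(MM^\top)\le2I_S,
$$

where the last step is (F3).

Apply $V'$ coordinatewise. Integration by parts gives $\mathbf g:=M^\top\nabla F(Y)=\mathbb E\{V'(\boldsymbol\varepsilon)\mid Y\}$. The gradient of $i_S$ in $\boldsymbol\varepsilon$ has the two blocks $\mathbf g_S-V'(\varepsilon_S)$ and $\mathbf g_{S^c}$.

The vector $\Pi\boldsymbol\varepsilon$ is a function of $Y$. The optimality of the conditional mean therefore gives

$$
\mathbb E|\mathbf g_S-V'(\varepsilon_S)|^2\le\sum_{j\in S}\mathbb E\{V'((\Pi\boldsymbol\varepsilon)_j)-V'(\varepsilon_j)\}^2\le\beta^2\sigma^2\tau.
$$

Also $\mathbf g=\Pi\mathbf g=\mathbb E\{\Pi V'(\boldsymbol\varepsilon)\mid Y\}$. The entries of $V'(\boldsymbol\varepsilon)$ are independent and centered, with variance $\mathbb EV''(\varepsilon)\le\beta$. Hence $\mathbb E|\mathbf g_{S^c}|^2\le\beta\tau$. The lemma follows from (F1). $\square$

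The last lemma shows that a density in $\mathcal C$ is nearly normal, with nearly constant variance, along a random direction.

**Lemma 3.** *Let $Z\in\mathbb R^m$ have a density $e^{-F}\in\mathcal C$. For a unit vector $\theta$, let $Z_\perp$ be the projection of $Z$ on $\theta^\perp$, and put*

$$
v_\theta=\mathbb E\operatorname{Var}(\langle\theta,Z\rangle\mid Z_\perp),\qquad N_\theta=e^{2h(\langle\theta,Z\rangle\mid Z_\perp)}/(2\pi e).
$$

*Then the average of $v_\theta/N_\theta-1$ over uniform $\theta$ is at most $C/m$.*

*Proof.* **Step 1.** Fix $\theta$. Let $U=\langle\theta,Z\rangle-\mathbb E(\langle\theta,Z\rangle\mid Z_\perp)$, $s=\langle\theta,\nabla F(Z)\rangle$ and $H=\theta^\top\nabla^2F(Z)\theta$. Integration by parts along lines parallel to $\theta$ gives

$$
\mathbb E(s\mid Z_\perp)=0,\qquad\mathbb E(sU)=1,\qquad J:=\mathbb Es^2=\mathbb EH\ge\alpha.
$$

Applying (F2) on each line, and then Jensen's inequality, gives $N_\theta J\ge1$. Applying (F1) on each line gives

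$$
J(Jv_\theta-1)=\mathbb E(s-JU)^2\le\alpha^{-1}\mathbb E(H-J)^2.
$$

Therefore $v_\theta/N_\theta-1\le\alpha^{-2}\operatorname{Var}H$.

**Step 2.** Let $A=\operatorname{tr}\nabla^2F(Z)$. For fixed $Z$ and uniform $\theta$, the quadratic form $H$ has mean $A/m$ and variance at most $2\beta^2/m$. Since $\operatorname{Var}H\le\mathbb E(H-\mathbb EA/m)^2$, the average of $\operatorname{Var}H$ over $\theta$ is at most

$$
2\beta^2/m+\operatorname{Var}(A)/m^2.
$$

It remains to show that $\operatorname{Var}A\le Cm$.

**Step 3.** For a Lipschitz $C^1$ vector field $f$ with Jacobian $Df$,

$$
\mathbb E(\operatorname{div}f-\langle f,\nabla F\rangle)^2=\mathbb E\operatorname{tr}\{(Df)^2\}+\mathbb E\langle f,\nabla^2F\,f\rangle.
$$

This follows from two integrations by parts when $f$ is smooth, and by mollification in general. Take $f=\nabla F$. Since $\mathbb E|\nabla F|^2=\mathbb EA\le\beta m$, we get $\mathbb E(A-|\nabla F|^2)^2\le2\beta^2m$. By (F1),

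$$
\operatorname{Var}|\nabla F|^2\le4\alpha^{-1}\mathbb E|\nabla^2F\,\nabla F|^2\le4\beta^3m/\alpha.
$$

These two bounds give $\operatorname{Var}A\le Cm$. $\square$
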